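# Adaptive PageRank Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic PageRank algorithms keep the scores of a changing graph up to date without recomputing them. The known polylogarithmic-time algorithm stores random walks and repairs those that an update touches, and it is accurate only when the updates are fixed in advance. But people add and remove links in response to published scores. We give an algorithm that explicitly maintains a $(1\pm\alpha)$-approximation to every PageRank entry of an undirected graph against an *adaptive* adversary. For constant jump probability, each edge insertion or deletion takes $O(\alpha^{-2}\log^5 n)$ time with high probability, matching the bound known for oblivious adversaries. On directed graphs, we also extend the near-optimal incremental and decremental bounds for $\ell_1$ error to adaptive adversaries. Our approach comes from adaptive machine unlearning: if the output is differentially private in the algorithm's stored coins, then those coins stay close to their prior distribution. Finally, we show that a simple adaptive strategy makes the standard algorithm err by a factor of nearly $\sqrt n$.

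## 1 Introduction

Search engines and social networks rank pages and accounts by PageRank [3], and the graphs they rank change constantly. Recomputing the scores after every change is too expensive. The standard remedy, due to Bahmani, Chowdhury and Goel [1], is to store a few short random walks from each vertex, publish how often each vertex is visited, and resample only the walks that an update touches. The analysis rests on one invariant: the repaired walks are distributed like walks sampled from scratch. On undirected graphs this gives accurate scores in polylogarithmic time per update [11].

The invariant holds against an *oblivious* adversary, who fixes the updates in advance. Scores, however, are published so that people can act on them. A site owner may try a link and keep it only if her score rises. A recommender may suggest links to highly ranked accounts. Such updates are *adaptive*: they depend on the published scores, and therefore on the stored walks. It has remained open whether PageRank can be maintained in polylogarithmic time under adaptive updates. In this paper we show that it can.

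### 1.1 Main Results

Let $\pi$ be the PageRank vector of an $n$-vertex graph. For this overview, the jump probability is constant, and $1/\alpha$ and the number of updates are polynomial in $n$. Our algorithms keep an estimate $\tilde\pi$ explicitly in memory. The following guarantees hold with high probability against a computationally unbounded adversary who sees all of $\tilde\pi$ after every update.

1. **Undirected graphs.** Under insertions and deletions, $\tilde\pi(v)\in(1\pm\alpha)\pi(v)$ for all $v$ at all times, and every update takes $O(\alpha^{-2}\log^5 n)$ time (Theorem 4.3).
2. **Directed graphs.** The same accuracy holds, and changing an arc out of $u$ takes $O\big((1+n\pi(u)/d(u))\,\alpha^{-2}\log^5 n\big)$ time, where $d(u)$ is the out-degree (Theorems 4.1 and 4.2). A polylogarithmic bound for all directed graphs is impossible even for oblivious updates [11].
3. **Additive error.** Under $m$ insertions, or deletions from an $m$-arc directed graph, we maintain $\|\tilde\pi-\pi\|_1\le\alpha$ in total time $O(m\log(1/\alpha))+n(1/\alpha)^{O(\log\log n)}$ (Theorem 4.4). The second term matches the oblivious lower bound of [11], up to the constant in the exponent.

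Our starting point is that the standard algorithm is an unlearning algorithm. It keeps independently seeded pieces and redoes only those affected by a change. Gupta et al. [8] showed that algorithms of this kind can fail under adaptive updates. They also showed how to repair them: make the published output differentially private in the seeds. The conditional distribution of the seeds then stays close to the prior, which restores both correctness and running time.

Two obstacles prevent a direct application. One stored walk can be rerouted arbitrarily often, so its influence on the output is unbounded. Also, a fast algorithm must choose a few of the $n$ scores to rewrite after each update, and that choice can itself reveal the walks. We therefore store no walks, and use two kinds of randomness:

1. A *hidden sample* measures the score flowing into each vertex. Each hidden coin affects one count, once on arrival and once on departure, so it can be protected with polylogarithmic noise.
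2. Fresh *correction walks* decide which scores to rewrite. Such a walk moves each score it meets one unit toward the value suggested by the hidden sample. These walks are discarded after use and need not be secret.

In Section 5 we show that a new algorithm is needed. With polylogarithmically many walks per vertex, the site owner's strategy above makes the standard algorithm overestimate a score by a factor of $\sqrt n/\operatorname{polylog}n$. Preventing even a factor of 2 requires $\Omega(n/\log^3 n)$ walks per vertex.

### 1.2 Related Work

Bahmani et al. [1] analyzed stored walks for randomly ordered updates. Jayaram, Łącki, Mitrović, Onak and Sankowski [11] treated arbitrary oblivious sequences. For jump probability $\rho$, they obtained update time $O(\rho^{-2}\alpha^{-2}\log^5 n)$ on undirected graphs. For $\ell_1$ error on incremental or decremental directed graphs, they obtained total time $O(m)+n(1/\alpha)^{O_\rho(\log\log n)}$. Our results remove the obliviousness assumption from both theorems.

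The closest adaptive result is due to Haeupler and Paramonov [9, Section 7.4]. They observe that stored walks are open to selection attacks. They guarantee that an estimate at time $T$ is at most $O(\log T)$ times the largest PageRank that the vertex has had so far. Our guarantee is two-sided, has ratio $1\pm\alpha$, and refers to the current graph. Deterministic push methods [13] are unaffected by adaptivity, and our correction walks share their idea of repairing a local residual. Their guarantees are additive, however, and dynamic forward push can need $n^{1-\delta}$ time per update on directed graphs for any $\delta>0$ [11]. Spectral sparsifiers can now be maintained adaptively [14], but a spectral approximation need not preserve individual PageRank entries.

Protecting internal randomness with differential privacy goes back to Hassidim et al. [10]. Beimel et al. [2] gave a generic version for dynamic algorithms. It pays a factor of about $\sqrt q$ for $q$ queries between rebuilds. Rebuilding the walks costs $\Omega(n)$, so this route gives about $\sqrt n$ time per update at best.

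Our analysis follows the conditional-distribution argument of Gupta et al. [8], with two further borrowed tools. In place of max-information we use stochastic domination, by the argument that Steinke, Nasr and Jagielski [12] use for privacy auditing. We hide a Bernoulli sample behind the binary tree mechanism [4, 7], as Cohen, Gribelyuk, Nelson and Stemmer [5] do for resettable streams. Section 3 adapts these tools to many counters, with error relative to the current count. Our main contribution is the algorithm of Section 4, which reduces PageRank to such counters.

## 2 Preliminaries

Graphs are directed multigraphs on a fixed set $V$ of $n\ge2$ vertices. An undirected edge is a pair of opposite arcs. Every out-degree $d(u)$ is positive: a vertex with no other outgoing arc carries an artificial self-loop. Let $P(u,w)$ be the fraction of the arcs out of $u$ that lead to $w$. Vectors are row vectors, and inequalities between vectors or matrices are entrywise.

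**Definition 2.1 (Scores).** Fix a jump probability $\rho\in(0,1)$ and a source vector $s\ge\mathbf 1$, and let $S=\|s\|_1$. The score vector is
$$x=\rho s+(1-\rho)xP=\sum_{i\ge0}\rho(1-\rho)^i sP^i.$$

Thus $x(v)\ge\rho$ and $\|x\|_1=S$. PageRank is $\pi=x/n$ for $s=\mathbf 1$.

**Definition 2.2 (Updates and Load).** An update affects one or two vertices. At each, it inserts one outgoing arc, deletes one, or does both, leaving the out-degree positive. Its *load* is the sum of $x(u)/d(u)$ over the affected vertices $u$, evaluated just before the update.

This covers the insertion or deletion of an arc or an undirected edge, together with any change to the artificial loops.

**Definition 2.3 (Adaptive Adversary).** The adversary chooses an initial graph and then at most $T$ updates. The algorithm publishes a vector $\tilde x$ after preprocessing and after every update. Each update may be an arbitrary randomized function of all earlier updates and published vectors.

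We assume a known bound $M$ such that the graph always has at most $M-2$ arcs. Arithmetic operations, and samples from uniform, Bernoulli and geometric distributions, take unit time. A deletion comes with a pointer to its arc.

### 2.1 Differential Privacy and Concentration

We apply differential privacy [6] to coins, not to the graph.

**Definition 2.4 (Privacy in the Coins).** Let $b\in\{0,1\}^N$ be a vector of coins and let $Y$ be a discrete random variable. We say $Y$ is $\epsilon$-differentially private in $b$ if, for every value $\tau$ and all $a,a'$ differing in one coordinate,
$$\Pr[Y=\tau\mid b=a]\le e^{\epsilon}\Pr[Y=\tau\mid b=a'].$$

We also use the Chernoff bound for adapted sequences.

**Fact 2.1.** Let $X_1,\dots,X_k\in\{0,1\}$ be adapted to a filtration $(\mathcal F_j)$. Put $H=\sum_jX_j$ and $\Gamma=\sum_j\Pr[X_j=1\mid\mathcal F_{j-1}]$. For $\theta\in(0,1]$ and $\lambda>0$,
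$$\Pr\big[\,|H-\Gamma|>\theta\Gamma+\lambda/\theta\,\big]\le2e^{-\lambda}.$$

Indeed, successive conditioning gives $\mathbb E\exp(\pm\theta H-(e^{\pm\theta}-1)\Gamma)\le1$. The bound follows from Markov's inequality and $e^{\pm\theta}-1\le\pm\theta+\theta^2$.

## 3 A Reduction from Adaptive to Nonadaptive Sampling

The reduction of [8] compares the conditional and prior probabilities of *every* event about the coins, at a loss that grows with the number of coins. We have too many coins to afford that loss. However, the events that concern us are monotone: a set contains too many sampled items, or too few. For these events, adaptivity costs only a small change in the sampling rate.

Write $\mathbb E_p$ for expectation over independent Bernoulli($p$) coins.

**Theorem 3.1 (Monotone Transfer).** *Let $p,\epsilon\in(0,1/2]$, let $b$ consist of independent Bernoulli($p$) coins, and let $Y$ be $\epsilon$-differentially private in $b$. For every $\tau$ of positive probability and every coordinatewise nondecreasing $f$,*
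$$\mathbb E_{e^{-\epsilon}p}[f]\ \le\ \mathbb E[f(b)\mid Y=\tau]\ \le\ \mathbb E_{e^{\epsilon}p}[f].$$

The proof is in Appendix A. By Bayes' rule, each coin has nearly its original bias even after conditioning on the output and on all other coins. Revealing the coins one at a time then places the hidden sample between two product samples. Note that $f$ may be chosen as a function of $\tau$.

### 3.1 Private Counting

A *client* inserts and deletes *items*, each with a fixed label in $V$. Every insertion creates a new item, and a deleted item never returns. Let $\mathrm{live}(w)$ be the current number of items with label $w$. The client may query a label, and it sees only the answers.

> **Algorithm 1: Private counter**
>
> **Parameters:** $p,\epsilon\in(0,1/2]$ and an even integer $\lambda\ge2$. Let $Q=2^{\lambda/2}$ and $\sigma=2\lambda/\epsilon$.
>
> **Marks:** The $i$-th inserted item is *marked* if $b_i=1$, where the $b_i$ are independent Bernoulli($p$) coins.
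>
> **Noise:** Each label $w$ and dyadic interval $J\subseteq(0,Q]$ has an independent integer $Z_{w,J}$, with $\Pr[Z_{w,J}=j]\propto e^{-|j|/\sigma}$.
>
> **Query($w$):** Suppose this is query number $q\le Q$. Let $\mathcal D(q)$ be the partition of $(0,q]$ into dyadic intervals given by the binary expansion of $q$. Return the number of marked live items with label $w$, plus $\sum_{J\in\mathcal D(q)}Z_{w,J}$.

Noise is sampled when first needed. For each label and interval length, only the most recent value must be kept. Given the number of marked items per label, a query therefore takes $O(\lambda)$ time.

**Theorem 3.2 (Counting Guarantees).** *Consider any randomized client that inserts a bounded number of items and makes at most $Q$ queries.*

1. *If the client names a set $A$ of items at the end, then except with probability $2e^{-\lambda}$, the number of marked items in $A$ is within $3\epsilon p|A|+\lambda/\epsilon$ of $p|A|$.*
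2. *Except with probability $4nQe^{-\lambda}$, every answer satisfies*
$$|\mathrm{Query}(w)-p\cdot\mathrm{live}(w)|\le3\epsilon p\cdot\mathrm{live}(w)+7\lambda^2/\epsilon.$$

We use the first guarantee for running time and the second for accuracy.

## 4 Tracking Algorithms

Fix an accuracy $\alpha\in(0,1)$ and a failure probability $\beta\in(0,1)$. Let $\lambda$ be the smallest even integer that is at least $C_0\ln\frac{MST}{\alpha\rho\beta}$, where $C_0$ is a sufficiently large absolute constant. Set
$$\eta=\frac{\alpha\rho}{16\lambda},\qquad \epsilon=\frac\eta3,\qquad R=\left\lceil\frac{22\lambda^2}{\eta^2\rho}\right\rceil,\qquad p=\frac1{M^2}.$$

The algorithm keeps a vector $c$ of positive integers and publishes $\tilde x=c/R$. Define the *target*
$$z=\rho Rs+(1-\rho)cP.$$
If $c=z$, then $\tilde x=x$. We aim to keep each $c(w)$ close to $z(w)$. We cannot afford to maintain $z$, because changing $c(u)$ changes the target of every out-neighbor of $u$. We estimate it with Algorithm 1.

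Each arc out of $u$ carries
$$\ell(u)=\left\lfloor\frac{c(u)}{p\,d(u)}\right\rfloor$$
items. They have *heights* $1,\dots,\ell(u)$ and are labeled by the head of the arc. Hence $p\cdot\mathrm{live}(w)$ equals $(cP)(w)$ up to rounding. Only the marked items are stored. We use two subroutines.

- **Sync($u$)** restores this arrangement after a change at $u$. It deletes the items on a removed arc and those above the new height $\ell(u)$. It inserts new items, with new coins, in all missing positions.
- **Draw($\mu$)** takes a nonnegative vector with $\|\mu\|_1\le1$. Using fresh randomness, it selects vertex $w$ with probability $\mu(w)$ and nothing with the remaining probability. A selected vertex is appended to a queue.

> **Algorithm 2: Preprocessing**
>
> 1. Compute $x'=\sum_{i<k}\rho(1-\rho)^isP^i$ for $k=\lceil\ln(RS)/\rho\rceil$.
> 2. Set $c=\lceil Rx'\rceil$, and call Sync($u$) for every $u$.

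> **Algorithm 3: Processing an update**
>
> 1. For each changed arc $(u,v)$, taking insertions first:
>    - Apply the change and call Sync($u$).
>    - Let $d\ge2$ be the larger of the out-degrees of $u$ before and after this change. Let $\nu$ be the distribution of the head of a uniform arc among the other $d-1$ arcs out of $u$, and let $\delta_v$ be the point mass at $v$.
>    - With $k=\lceil2c(u)/d\rceil$, call Draw$\big(\frac{c(u)}{dk}(\delta_v+\nu)\big)$ a total of $k$ times.
> 2. While the queue is nonempty, remove an entry $w$ and *visit* it:
>    - Set $\hat z=\rho Rs(w)+(1-\rho)\,\mathrm{Query}(w)$.
>    - If $c(w)>\max\{\hat z,1\}$, decrease $c(w)$ by 1. Otherwise increase it by 1.
>    - Call Sync($w$), and then Draw$\big((1-\rho/2)P(w,\cdot)\big)$.
>
> The algorithm aborts if its total number of draws is about to exceed $Q=2^{\lambda/2}$.

The visits form random walks that stop with probability $\rho/2$ at each step, whereas score is damped at the larger rate $\rho$. Corrections therefore reach each vertex slightly faster than its target can move. This keeps errors from accumulating.

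**Lemma 4.1.** *With probability at least $1-\beta$, after preprocessing and after every completed update,*
$$(1-2\eta)z\le c\le(1+2\eta)z.$$

Iterating these inequalities compares $c/R$ with the series for $x$.

**Theorem 4.1 (Accuracy Guarantees).** *Against every adaptive adversary, with probability at least $1-\beta$, the algorithm never aborts and every published vector satisfies $(1-\alpha)x\le\tilde x\le(1+\alpha)x$.*

The same event gives our time bounds.

**Theorem 4.2 (Run-time Guarantees).** *Against every adaptive adversary, with probability at least $1-\beta$, the conclusion of Theorem 4.1 and the following hold together. Preprocessing a graph with $m_0$ arcs takes $O(m_0\lambda/\rho+RS\lambda)$ time. Every interval $I$ of consecutive updates, of total load $\Lambda$, takes time*
$$O\left(|I|+(1+\Lambda)\frac{\lambda^5}{\alpha^2\rho^4}\right).$$

The proofs are in Appendix B. For the running time, the danger is that the adversary might locate marked items and force many of them to be removed at once. Theorem 3.2 rules this out.

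### 4.1 Undirected Graphs and Additive Error

In an undirected graph with $s=\mathbf 1$, every update has load at most 2. This gives our main result.

**Theorem 4.3 (Undirected Graphs).** *Suppose $M,T,1/\alpha,1/\rho$ and $1/\beta$ are at most polynomial in $n$. Against every adaptive adversary that inserts and deletes undirected edges, with probability at least $1-\beta$, the algorithm explicitly maintains $\tilde\pi$ with $(1-\alpha)\pi\le\tilde\pi\le(1+\alpha)\pi$, and every update takes $O(\alpha^{-2}\rho^{-4}\log^5 n)$ time.*

In a directed graph the load can be large. For $\ell_1$ error it suffices, as in [11], to account only for short walks. We do this by running the algorithm on a layered graph.

**Theorem 4.4 (Additive Error).** *Fix $\rho\in(0,1)$ and let $\alpha\le1/2$. Starting from the empty directed graph, let an adaptive adversary make at most $m\le\operatorname{poly}(n)$ insertions followed by deletions. With high probability, one can explicitly maintain $\tilde\pi$ with $\|\tilde\pi-\pi\|_1\le\alpha$ at all times, in total time*
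$$O_\rho(m\log(1/\alpha))+n(1/\alpha)^{O_\rho(\log\log n)}.$$

This covers the decremental setting by inserting the initial graph first.

## 5 Evaluation of Stored Random Walks

We now show that the algorithm of [1, 11] fails under adaptive updates, even on simple undirected graphs and even when only its estimates are visible.

That algorithm stores $r$ walks from each vertex. Each walk independently has length $j\ge0$ with probability $\rho(1-\rho)^j$, and its length never changes. If the walks visit $v$ a total of $X(v)$ times, the estimate is $\rho X(v)/(nr)$.

When an edge is inserted, each step out of either endpoint is *selected* independently, with probability one over the new degree of that endpoint. A walk with a selected step crosses the new edge at its first such step, and then continues with fresh random steps. When an edge is deleted, each walk using it is cut just before its first use and continues with fresh steps.

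Our adversary fixes a vertex $w$ in a dense graph. It repeatedly inserts an edge at $w$, and keeps the edge only if the estimate for $w$ rises. Each retained edge captures a stored walk, while the true PageRank of $w$ stays $O(1/n)$. This is a quantitative instance of the selection attacks discussed in [5, 9].

**Theorem 5.1.** *Fix $\rho\in(0,1)$, and let $r\ge1$ and $\Phi\ge2$ satisfy $r\Phi^2\le n/\ln^3n$. There is an adaptive adversary making $O(\Phi n\log n)$ updates to a simple undirected graph such that, with probability $1-o(1)$, the stored-walk algorithm publishes an estimate larger than $\Phi\pi(v)$ for some vertex $v$.*

The proof is in Appendix C.

## 6 Conclusion and Discussion

For constant jump probability, PageRank on undirected graphs can be maintained against adaptive adversaries within the time bound known for oblivious ones. Privacy is inexpensive here because each hidden coin changes a count only twice, and because the correction walks use separate randomness.

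The result has limitations. The constants are large, and the dependence on the jump probability is $\rho^{-4}$, compared with $\rho^{-2}$ in [11]. The adversary may see every correction walk and counter answer, but the marks and noise must remain secret. Running times depend on the marks, so an implementation whose timing is visible should pad each update to the bound of Theorem 4.3. We do not know whether polylogarithmic time is possible deterministically, or against an adversary who reads the entire memory.

## References

[1] B. Bahmani, A. Chowdhury, A. Goel. Fast incremental and personalized PageRank. *PVLDB*, 2010.

[2] A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, U. Stemmer. Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds. *STOC*, 2022.

[3] S. Brin, L. Page. The anatomy of a large-scale hypertextual web search engine. *WWW*, 1998.

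[4] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[5] E. Cohen, E. Gribelyuk, J. Nelson, U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[7] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[8] V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. arXiv:2106.04378, 2021.

[9] B. Haeupler, A. Paramonov. Maintaining random assignments under adversarial dynamics. arXiv:2604.05606, 2026.

[10] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

[11] R. Jayaram, J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Dynamic PageRank: algorithms and lower bounds. *ICALP*, 2024. arXiv:2404.16267.

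[12] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

[13] H. Zhang, P. Lofgren, A. Goel. Approximate personalized PageRank on dynamic graphs. *KDD*, 2016.

[14] Adaptive sparsifier revisited: $(1\pm\epsilon)$-approximate, fast, and simple. arXiv:2612.15095, 2026.

## A Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Condition on $Y=\tau$ and on all coins except $b_i$. By Bayes' rule and privacy, the probability that $b_i=1$ is
$$\frac{p\kappa}{p\kappa+1-p}\qquad\text{for some }\kappa\in[e^{-\epsilon},e^\epsilon].$$
This lies between $p$ and $p\kappa$, and hence in $[e^{-\epsilon}p,e^\epsilon p]\subset(0,1)$. Averaging over the later coins shows that
$$p_i=\Pr[b_i=1\mid Y=\tau,b_1,\dots,b_{i-1}]$$
lies in the same interval.

Take independent uniform variables $U_i\in[0,1]$ and successively set $b_i=\mathbf 1[U_i\le p_i]$. This generates the conditional distribution of $b$, and for every $i$,
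$$\mathbf 1[U_i\le e^{-\epsilon}p]\le b_i\le\mathbf 1[U_i\le e^\epsilon p].$$
Apply $f$ and take expectations. ∎

**Proof of Theorem 3.2.** Fix the client's random tape, which is independent of the coins and noise. Add dummy queries at the end so that there are exactly $Q$. Let $B_q(w)$ be the number of marked live items with label $w$ at query $q$, and set $B_0(w)=0$. For every label $w$ and dyadic interval $J=(i,j]$, define
$$Y_{w,J}=B_j(w)-B_i(w)+Z_{w,J}.$$
If query $q$ asks for $w$, its answer is $\sum_{J\in\mathcal D(q)}Y_{w,J}$. So the array $Y$ determines all of the client's actions.

*Privacy.* Fix a value $\tau$ of this array. It determines each item's label and the consecutive set of queries at which the item is live. Let $\Delta^\tau_{w,J}(b)$ be the value of $B_j(w)-B_i(w)$ for those labels and lifetimes and the coins $b$.

Given $b$, we have $Y=\tau$ if and only if $Z=\tau-\Delta^\tau(b)$. The forward implication is immediate. The converse follows by induction on $q$, because the operations preceding query $q$ depend only on entries whose intervals end before $q$. Hence
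$$\Pr[Y=\tau\mid b]\propto\exp\big(-\|\tau-\Delta^\tau(b)\|_1/\sigma\big),$$
with a normalizing constant independent of $b$.

An item affects $\Delta^\tau_{w,(i,j]}$ only if it has label $w$ and is live at exactly one of $i$ and $j$. This happens for at most two intervals of each length, and there are $\lambda/2+1\le\lambda$ lengths. Changing one coin thus changes $\Delta^\tau$ by at most $2\lambda=\epsilon\sigma$ in $\ell_1$ norm. Therefore $Y$ is $\epsilon$-differentially private in $b$.

*Part 1.* Condition on $Y$, which fixes $A$. Apply Theorem 3.1 to the indicators of threshold events for $\sum_{i\in A}b_i$, and then Fact 2.1 with $\theta=\epsilon$. Each tail in that fact has probability at most $e^{-\lambda}$. So except with probability $2e^{-\lambda}$,
$$(1-\epsilon)e^{-\epsilon}p|A|-\lambda/\epsilon\ \le\ \sum_{i\in A}b_i\ \le\ (1+\epsilon)e^\epsilon p|A|+\lambda/\epsilon.$$
For $\epsilon\le1/2$, both coefficients of $p|A|$ lie in $[1-3\epsilon,1+3\epsilon]$.

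*Part 2.* Apply Part 1 to the set of items counted by each of the $Q$ queries. It remains to bound the noise. With $a=e^{-1/(2\sigma)}$, summing geometric series gives
$$\mathbb E\,e^{\pm Z_{w,J}/(2\sigma)}=\frac{(1+a)^2}{1+a+a^2}\le\frac43.$$
For fixed $w$ and $q$, the noise is a sum of at most $\lambda$ independent terms. Its absolute value exceeds $3\sigma\lambda=6\lambda^2/\epsilon$ with probability at most $2(4/3)^\lambda e^{-3\lambda/2}\le2e^{-\lambda}$. We take a union bound over all $nQ$ pairs $(w,q)$. The total failure probability is at most $(2Q+2nQ)e^{-\lambda}\le4nQe^{-\lambda}$. ∎

## B Missing Details from Section 4

Regard the adversary, together with the part of our algorithm outside the counter, as one client. This client decides which items to insert and delete without looking at the marks. It makes at most $Q$ queries, since each visit comes from a distinct draw. It inserts a bounded number of items, since $\|c\|_1\le RS+n+Q$ throughout and there are at most $n+4T+Q$ calls to Sync. Theorem 3.2 therefore applies.

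Consider three events.

- **$E_1$:** Every answer satisfies Part 2 of Theorem 3.2.
- **$E_2$:** For every range of consecutive draws, and every set $U$ that is either $V$ or a single vertex,
$$|H-\Gamma|\le\frac\rho4\Gamma+\frac{4\lambda}\rho.\tag{1}$$
Here $H$ counts the draws in the range that select a vertex of $U$, and $\Gamma$ is the sum of $\mu(U)$ over the range.
- **$E_3$:** If $A$ is the set of initial items, or the set of items inserted or deleted during an interval of updates, then $A$ contains at most $2p|A|+\lambda/\epsilon$ marked items.

For $E_2$, pad the sequence to exactly $Q$ draws using $\mu=0$. Each draw uses fresh randomness, so Fact 2.1 applies to each fixed range and set. For $E_3$, use Part 1 of Theorem 3.2. The probability that some event fails is at most
$$\big(4nQ+2(n+1)Q^2+2(T^2+1)\big)e^{-\lambda}\le\beta,$$
because $Q^2=2^\lambda$ and $C_0$ is large. We assume all three events below.

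**Lemma B.1.** *At every visit to $w$, we have $|\hat z-z(w)|\le\eta z(w)$, where $z$ is evaluated at the start of the visit.*

**Proof.** Rounding loses less than one item per arc, so
$$0\le(cP)(w)-p\cdot\mathrm{live}(w)\le pM\le1.$$
By $E_1$ and $\epsilon=\eta/3$, the answer is within $\eta(cP)(w)+22\lambda^2/\eta$ of $(cP)(w)$. The claim follows from $22\lambda^2/\eta\le\eta\rho R\le\eta\rho Rs(w)$. ∎

**Lemma B.2.** *Each arc change or visit changes $z(w)$ by at most $(1-\rho/2)\sum\mu(w)$ in absolute value, where the sum is over the draws made by that operation.*

**Proof.** For an arc change, row $u$ of $P$ equals $\nu$ without the arc and $\nu+(\delta_v-\nu)/d$ with it. So $z(w)$ changes by at most
$$(1-\rho)\frac{c(u)}d(\delta_v+\nu)(w)=(1-\rho)\sum\mu(w).$$
A visit to $u$ changes $z(w)$ by $(1-\rho)P(u,w)$ in absolute value. This is at most $(1-\rho/2)^2P(u,w)=(1-\rho/2)\mu(w)$. The argument includes the case $u=w$. ∎

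**Proof of Lemma 4.1.** Define the excess and deficit
$$e^+=c-(1+\eta)z,\qquad e^-=(1-\eta)z-c.$$

*Preprocessing.* Put $g=c-Rx'$, whose entries lie in $[0,1)$. With $k$ as in Algorithm 2,
$$z-c=R\rho(1-\rho)^ksP^k+(1-\rho)gP-g.$$
The entries of the first term lie in $[0,1]$. Every entry of $c$ is at least $\rho R\ge1/\eta$, so $g\le\eta c$ and $0\le(1-\rho)gP\le\eta z$. Thus every entry of $e^+$ and $e^-$ is initially at most 1.

*Later times.* Fix $w$ and the end of a completed update. Let $t_0$ be the start of the last visit to $w$ so far that began with $e^+(w)\le0$. If there is no such visit, let $t_0$ be the end of preprocessing.

Every later visit to $w$ begins with $c(w)>(1+\eta)z(w)\ge\max\{\hat z,1\}$, by Lemma B.1. It therefore decreases $c(w)$.

Define $H$ and $\Gamma$ for $U=\{w\}$ and the draws from $t_0$ to the end of the update. The queue is now empty, so the $H$ draws that selected $w$ have produced $H$ of these later visits. By Lemma B.2, $z(w)$ has moved by at most $(1-\rho/2)\Gamma$ since $t_0$. The initial excess, or the change to $c(w)$ in the visit at $t_0$, contributes at most 1. Hence
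$$e^+(w)\le1-H+(1+\eta)(1-\rho/2)\Gamma\le1-H+(1-\rho/4)\Gamma\le1+\frac{4\lambda}\rho,$$
using $\eta\le\rho/4$ and (1).

A visit that begins with $e^-(w)>0$ has $c(w)<\hat z$, so it increases $c(w)$. The same argument therefore gives $e^-(w)\le1+4\lambda/\rho$. Finally, $1+4\lambda/\rho\le\eta\rho R\le\eta z(w)$. ∎

**Proof of Theorem 4.1.** *Accuracy.* Let $\gamma=2\eta$, so that $(1+\gamma)(1-\rho)\le1-\rho/2$. Since $P$ is nonnegative and stochastic, iterating Lemma 4.1 gives
$$\sum_{i\ge0}(1-\gamma)^{i+1}\rho(1-\rho)^isP^i\ \le\ \frac cR\ \le\ \sum_{i\ge0}(1+\gamma)^{i+1}\rho(1-\rho)^isP^i.$$
Let $L=\lceil\lambda/\rho\rceil$. Then $\gamma L\le\alpha/4$, so $(1\pm\gamma)^{i+1}\in[1-\alpha/2,1+\alpha/2]$ for $i<L$.

At any vertex $w$, the terms with $i\ge L$ in the upper series sum to at most
$$2\rho S\sum_{i\ge L}(1-\rho/2)^i\le4Se^{-\lambda/2}\le\frac{\alpha\rho}2\le\frac\alpha2x(w).$$
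The same bound holds for the tail of the series for $x$. Thus $(1-\alpha/2)^2x\le c/R\le(1+\alpha)x$ after preprocessing and after every completed update.

*Number of draws.* Consider an interval $I$ of updates with total load $\Lambda$, allowing the last update to be unfinished. Let $F$ be the sum of $c(u)/d$ over its arc changes.

Within an update, arc changes precede visits. So $c(u)\le2Rx(u)$, with $x$ evaluated before that update. Also, $d$ is at least the out-degree of $u$ before the update, and at most two arcs out of $u$ change. Therefore
$$F\le4R\Lambda.\tag{2}$$

The arc changes make at most $2F+4|I|$ draws, of total mass at most $2F$. Let $H$ count all draws in $I$ that select a vertex. There are at most $H$ visits, each making at most one draw, of mass $1-\rho/2$. By (1) with $U=V$,
$$H\le\Big(1+\frac\rho4\Big)\Big(2F+\big(1-\tfrac\rho2\big)H\Big)+\frac{4\lambda}\rho\le\frac52F+\Big(1-\frac\rho4\Big)H+\frac{4\lambda}\rho.$$
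Rearranging,
$$H\le\frac{10F}\rho+\frac{16\lambda}{\rho^2}.\tag{3}$$

Every update has load at most $S$. The number of draws in the whole execution is thus at most
$$\frac{48RST}\rho+4T+\frac{16\lambda}{\rho^2}.$$
Since $R=O(\lambda^4/(\alpha^2\rho^3))$, this is $O(\lambda^4e^{4\lambda/C_0})$, which is less than $Q$ for large $C_0$. The algorithm therefore never aborts. ∎

**Proof of Theorem 4.2.** *Implementation.* Store the arcs out of each vertex in an array, deleting an arc by swapping it with the last entry. A draw then takes constant time. Store the marked items on the arcs out of $u$ in a heap ordered by height, and also in one list per arc. Keep the number of marked live items for each label.

Sync finds the marked items to delete using these lists and the top of the heap. The items it inserts form a rectangle: one arc or all arcs out of $u$, times a range of heights. It finds the marked ones by skipping through this rectangle in geometrically distributed steps. Heaps have size $2^{O(\lambda)}$. So Sync takes constant time plus $O(\lambda)$ time per marked item inserted or deleted.

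*Items touched.* A visit to $u$ changes $\ell(u)$ by at most $1/(pd(u))+1$. It therefore touches at most $1/p+d(u)\le2/p$ items. An arc change touches at most
$$\frac{c(u)}{pd}+(d-1)\left(\frac{c(u)}{pd(d-1)}+1\right)\le\frac{3c(u)}{pd}$$
items, where we used $c(u)\ge1$ and $pd^2\le1$.

With $F$ and $H$ as above, the set $A$ of items touched during $I$ thus has $p|A|\le3F+2H$. By $E_3$, it contains $O(F+H+\lambda/\epsilon)$ marked items. Each query takes $O(\lambda)$ time. By (2) and (3), the total time is
$$O\big(|I|+\lambda(F+H+\lambda/\epsilon)\big)=O\left(|I|+\frac{\lambda R\Lambda}\rho+\frac{\lambda^2}{\rho^2}+\frac{\lambda^2}\epsilon\right).$$
Substituting $R$ and $\epsilon$ gives the stated bound.

*Preprocessing.* Computing $x'$ takes $O(m_0\lambda/\rho)$ time. The initial set of items has $p|A|\le\|c\|_1\le RS+n$. By $E_3$, its marked items are generated and stored in $O(RS\lambda)$ time. ∎

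**Proof of Theorem 4.3.** Take $s=\mathbf 1$ and $\tilde\pi=\tilde x/n$. In an undirected graph the degree vector satisfies $dP=d$ and $\mathbf 1\le d$. Hence $\mathbf 1P^i\le d$ for every $i$, so $x\le d$ and every update has load at most 2. Apply Theorem 4.2 to intervals of one update, with $\lambda=O(\log n)$. ∎

**Proof of Theorem 4.4.** Let $L=\lceil\ln(4/\alpha)/\rho\rceil$ and $D=\lceil4L/\alpha\rceil$. Form a graph on $V\times\{0,\dots,L\}$. For each arc $(u,v)$, including artificial loops, and each $i<L$, include an arc from $(u,i)$ to $(v,i+1)$. Each vertex in layer $L$ has a self-loop. The source vector is $D$ on layer 0 and 1 elsewhere.

Run our algorithm on this graph with accuracy $\alpha/4$ and $\beta=1/\operatorname{poly}(n)$. Each original update becomes $L$ updates, one per layer. Publish
$$\tilde\pi(v)=\frac1{Dn}\sum_{i<L}\tilde x(v,i),$$
which can be kept current in constant time per visit.

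*Accuracy.* Let $x_i$ be the true score vector on layer $i$. The sources in layer 0 contribute $D\sum_{i<L}\rho(1-\rho)^i\mathbf 1P^i$ to $\sum_{i<L}x_i$. The other sources contribute total mass at most $nL$. Hence
$$\Big\|\frac1{Dn}\sum_{i<L}x_i-\pi\Big\|_1\le(1-\rho)^L+\frac LD\le\frac\alpha2.$$
Replacing $x$ by $\tilde x$ adds error at most $(\alpha/4)(1+L/D)\le\alpha/2$.

*Total load.* Fix any realized update sequence, and let $h=1+2\sum_{j\le m}1/j$. For each arc out of $u$ that ever exists, take the largest value of $1/d(u)$ while that arc is present. Let $W(u,v)$ be the sum of these values over the arcs from $u$ to $v$, counting the artificial loop as one arc. Then $P\le W$ at all times.

During the insertions, the $j$-th arc inserted at $u$ is present only when $d(u)\ge j$. The same holds during the deletions if we order the arcs by reverse deletion time, with undeleted arcs first. The artificial loop contributes at most 1. So every row of $W$ sums to at most $h$. Likewise, the sum of $1/d(u)$ over the updates at $u$ is at most $h$.

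We have $x_0=\rho D\mathbf 1$, and $x_i\le\mathbf 1+x_{i-1}W$ for $1\le i<L$. This remains true while only some layers have received an update. Thus, at all times, $x_i\le D\sum_{j\le i}\mathbf 1W^j$, a fixed vector of total mass at most $2Dnh^i$. The total load is therefore at most
$$\sum_{i<L}2Dnh^{i+1}\le4Dnh^L.$$
There are $O(mL)$ updates, $h=O(\log n)$, and $\lambda=O_\rho(\log(n/\alpha))$. Theorem 4.2 bounds the total time, including preprocessing, by
$$O(mL)+n(\log n)^{O_\rho(\log(1/\alpha))},$$
which is the claimed bound. ∎

## C Details from Section 5

**Proof of Theorem 5.1.** Assume $n$ is large. Start with a clique on $V\setminus\{w\}$, and join $w$ to $\lfloor n/2\rfloor$ other vertices. These edges are never deleted. All degrees stay at least $n/3$, so every entry of $P$ is at most $3/n$, and hence $\pi(v)\le3/n$ for all $v$.

Let $K=3\Phi r/\rho$, and note that $K=o(n)$. The adversary *wins* if $X(v)>K$ for some $v$, since the estimate for $v$ then exceeds $\Phi\pi(v)$.

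In a *trial*, the adversary chooses a uniform non-neighbor $u\ne w$ of $w$ and inserts $\{u,w\}$. It deletes the edge again unless $X(w)$ has increased. It performs $N=\lceil\Phi n\ln n\rceil$ trials, stopping early if it has won or no non-neighbor remains.

*The initial walks.* Let $L=\lceil3\ln n/\rho\rceil$. With probability $1-o(1)$, the following hold, and we assume them.

- Every walk has length at most $L$. This fails with probability at most $nr(1-\rho)^L\le1/n$.
- No walk visits $w$ twice. This fails with probability at most $1/n+3rL/n+nr(3L/n)^2=o(1)$.
- At least $(1-\rho)nr/4$ walks of positive length start at non-neighbors of $w$. This follows from a Chernoff bound, as there are at least $n/3$ non-neighbors.

*Trials without accidents.* An *accident* occurs if a fresh step lands on $w$, or if a step out of $u$ is selected in a walk that already visits $w$. The forced crossing of a new edge does not count as a fresh step.

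Suppose no accident occurs. At an insertion, a rerouted walk that did not visit $w$ gains exactly one visit. A rerouted walk that already visited $w$ changes only after that visit. If the edge is then deleted, no walk gained a visit, so the edge is used only in the direction from $w$ to $u$. The deletion therefore removes no visit to $w$.

Consequently, until an accident, every walk visits $w$ at most once, $X(w)$ never decreases, and every retained edge increases $X(w)$.

*Probability of an accident.* Consider a trial that begins before any win or accident, and condition on the past. At most $K$ edges have been retained, so $w$ has at least $n/4$ non-neighbors.

The expected number of selected steps is at most $6K/n$. Each causes at most $2L$ fresh steps over the insertion and possible deletion. Each fresh step lands on $w$ with conditional probability at most $3/n$. So the first kind of accident has probability at most $36KL/n^2$.

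The walks visiting $w$ have at most $KL$ steps in total. Each leaves the chosen vertex $u$ with probability at most $4/n$, and is then selected with probability at most $3/n$. So the second kind has probability at most $12KL/n^2$.

Over all trials, an accident has probability at most
$$\frac{48NKL}{n^2}=O_\rho\left(\frac{r\Phi^2\ln^2n}{n}\right)=o(1).$$

*Progress.* Call a walk *eligible* if it has positive length, starts at a current non-neighbor of $w$, and does not visit $w$. In a trial as above, the number of eligible walks is at least
$$(1-\rho)nr/4-Kr-K\ge(1-\rho)nr/5.$$
Call the trial *successful* if the first step of an eligible walk is selected. If $g\le r$ eligible walks start at the chosen vertex $u$, this has probability at least $1-(1-1/n)^g\ge g/(2n)$. Averaging over $u$, the success probability is at least $(1-\rho)r/(10n)$.

Without an accident, each success increases $X(w)$. So if there is neither a win nor an accident, then at most $K$ of the $N$ trials succeed. The probability of this is at most
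$$\Pr\left[\mathrm{Bin}\Big(N,\frac{(1-\rho)r}{10n}\Big)\le K\right]=o(1),$$
because the mean is $\Omega_\rho(K\ln n)$. The adversary therefore wins with probability $1-o(1)$. ∎
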